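# SENSITIVITY OF KARMARKAR'S ALGORITHM TO THE DISPLACEMENT STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benterki and Bouafia lengthened Schrijver's displacement step in Karmarkar's algorithm by about $\frac1{20n}$. We ask how much such a change can alter the number of iterations on one and the same problem. We consider constant steps in a fixed compact subinterval of $]0,1[$, with known optimal value and exact arithmetic. For every step $\alpha$ and every large $n$, we construct a three-dimensional problem with $n$ variables and a precision $\varepsilon=n^{-O(1)}$ for which $\alpha$ needs $O(\log n)$ iterations. On this problem, every step longer by at least $n^{-2}$ needs $\Omega(n)$ iterations, and every step shorter by at least $n^{-2}$ needs $\Omega(\sqrt n)$. In particular, the step of Benterki and Bouafia can be slower than Schrijver's by a factor $\Omega(n/\log n)$. We also show that this factor never exceeds $4n$.

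**MSC 2020.** 90C05, 90C51, 65K05.

**Keywords.** Linear programming, interior point method, displacement step, lower bound.

## 1. INTRODUCTION

Karmarkar [6] proved that his projective algorithm is polynomial with the displacement step $\frac14$. Later authors obtained better guarantees from longer steps. With $r=1/\sqrt{n(n-1)}$, Schrijver [9] and then Benterki and Bouafia [5] proposed

$$\alpha_S=\frac1{1+nr},\qquad \alpha_B=\frac{5+nr^2}{5+(5+nr^2)nr}.$$

In [5], the inequality $\alpha_B>\alpha_S$ is also taken as a reason to expect better behavior on individual problems. In the seven experiments reported there, made with a variant for unknown optimal value, $\alpha_B$ saves one iteration or none. This raises two questions. Is the longer step always at least as good? Must two steps that are so close give comparable iteration counts?

The earlier work known to us treats different questions. Anstreicher [1] and McDiarmid [7] found the sharp guarantees for a single iteration. Ašić, Kovačević-Vujčić and Radosavljević-Nikolić [3] studied the asymptotic rate on a fixed problem. Anstreicher [2] gave examples needing a number of iterations logarithmic in $n$. The closest result is due to Powell [8], who showed that about $n/20$ iterations can be needed on a polygon with $n$ sides. These results do not separate nearby steps on a common problem.

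We answer both questions negatively. Each prescribed step is, on a suitable problem, exponentially faster than all steps in our range at distance at least $n^{-2}$ from it (Theorem 8).

Three ingredients come from earlier work:

- the interpretation of the algorithm as a Newton method, due to Bayer and Lagarias [4];
- Powell's idea of making the iterates creep along a polygon;
- the passage from many constraints to a smooth limit, as in semi-infinite programming [10].

Our main observation is that, above a polygon circumscribed about a parabola, the height of the iterates has a repelling equilibrium whose position depends on the step. A second polygon makes the objective value measure this height.

Section 2 recalls the algorithm and its Newton form. Section 3 contains the construction and the main theorem. Section 4 compares $\alpha_S$ with $\alpha_B$ and bounds how far apart they can be. Section 5 concludes.

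## 2. THE PROBLEM AND THE ALGORITHM

Let $e_n=(1,\dots,1)^t$, and let $A\in\mathbb R^{m\times n}$ have rank $m$, with $Ae_n=0$. Assume $c^te_n>0$. We consider

$$(PK)\qquad \min\{c^tx:\ Ax=0,\ e_n^tx=1,\ x\ge0\}=0 .$$

### 2.1. The iteration and its convergence

Fix $\alpha\in\,]0,1[$ and put $\beta=\alpha nr$. Starting from $x^0=e_n/n$, the algorithm computes

$$y^k=\frac{e_n-\beta d_k}{n},\qquad x^{k+1}=\frac{D_ky^k}{e_n^tD_ky^k},\qquad D_k=\operatorname{diag}(x^k).$$

Here $d_k$ is the normalized projection of $D_kc$ on $\{y: AD_ky=0,\ e_n^ty=0\}$. Each component of $\beta d_k$ has modulus at most $\alpha$, so the iterates are positive. We write $k_\alpha(\varepsilon)$ for the first $k$ such that $c^tx^k\le\varepsilon$.

**Theorem 1** ([9]; [5, Lemmas 6, 7, 9 and Remark 10]). *For $\alpha\in\{\alpha_S,\alpha_B\}$,*
$$c^tx^k\le c^tx^0\exp\big(-(1-\log2)\,k/n\big).$$

### 2.2. The Newton form

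Let $\ell_1\equiv1,\ell_2,\dots,\ell_n$ be affine functions on $\mathbb R^3$ whose linear parts $\ell_i'$ have rank 3. Suppose that $\Pi=\{w:\ell_i(w)>0\text{ for all }i\}$ is unbounded, and let $w^0\in\Pi$.

Take $c=(1,0,\dots,0)^t$. Choose $A$ so that $\ker A$ is spanned by the vectors $(\ell_i(w)/\ell_i(w^0))_i$, $w\in\mathbb R^3$. This defines a problem $(PK)$ with $m=n-4$, since a recession direction of $\Pi$ gives a feasible point with $x_1=0$.

At $w\in\Pi$, let $N$ be the Newton direction of $F=-\sum_i\log\ell_i$. Put $p_i=\ell_i'(N)/\ell_i(w)$ and $\lambda=\|p\|$. The Newton equations say that $p$ is the projection of $e_n$ on
$$W=\{(\ell_i'(z)/\ell_i(w))_i:\ z\in\mathbb R^3\}.$$
Hence $e_n^tp=\lambda^2\le n-1$. Also $\lambda\ge1$, because $W$ contains a nonzero nonnegative vector.

**Lemma 2** (cf. [4]). *The iterate $x^k$ is proportional to $(\ell_i(w^k)/\ell_i(w^0))_i$, where the points $w^k$ are generated by*

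$$w^+=w+\theta N,\qquad \theta\lambda=\frac{\beta}{\sqrt{1-\lambda^2/n}-\beta\lambda/n}. \tag{2.1}$$

*Consequently,*

$$\frac1{c^tx^k}=\sum_{i=1}^n\frac{\ell_i(w^k)}{\ell_i(w^0)}. \tag{2.2}$$

*Proof.* By induction, $\ker AD_k=\mathbb Re_n\oplus W$. The projection of $D_kc$ on this space is orthogonal to $W$ and has a positive sum. It is therefore a positive multiple of $e_n-p$. Removing its component along $e_n$ gives
$$d_k=-\frac{p-\lambda^2e_n/n}{\lambda\sqrt{1-\lambda^2/n}}.$$
Since $p_1=0$ and $y_1^k>0$, the vector $y^k$ is a positive multiple of $e_n+\theta p$. ∎

## 3. SEPARATING NEARBY DISPLACEMENT STEPS

Fix $\eta\in\,]0,\frac14]$ and $Q\ge1$. All steps in this section lie in $[\eta,1-\eta]$. We choose a large integer $\mu$, put $\gamma=\mathrm e^{-\mu}$, and then take $n$ large in terms of $\mu$.

In the lemmas and proofs of this section, $O(\cdot)$ and $o(1)$ refer to $\mu\to\infty$. They are uniform in $n\ge n_0(\mu)$, in the step and in the point considered, and depend only on $\eta$ and $Q$. Constants written $C_\mu$ may also depend on $\mu$. A quantity is *negligible* if it is bounded by $\gamma$ times a fixed power of $\mu$.

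Write $w=(\xi,u,v)$, and let $\delta=u-\xi^2$ be the height above the parabola. With $J=\lfloor n/8\rfloor$, the functions $\ell_i$ are:

- the constant $1$ and the coordinate $v$;
- $a_j=u-2j\xi+j^2=\delta+(\xi-j)^2$, for $j\in\mathbb Z$, $|j|\le J$;
- $b_j=a_j+\mu^8-v$, for $j\in\mu^2\mathbb Z$, $|j|\le J$;
- $B$ copies of $B+\mu\xi$, where $B\ge n/2$ brings the total to $n$.

The set $\Pi$ is unbounded in the direction of $u$. The last group of constraints pushes $\xi$ forward, the $a_j$ govern $\delta$, and the $b_j$ make $v$ a gauge for $\delta$.

We put $N_\delta=N_u-2\xi N_\xi$ and $p_v=N_v/v$. Then

$$a_j'(N)=N_\delta+2(\xi-j)N_\xi,\qquad \delta^+=\delta+\theta N_\delta-\theta^2N_\xi^2. \tag{3.1}$$

We first replace the two polygons by smooth barriers.

**Lemma 3.** *Let $\tau\in\{1,\mu^2\}$, $|\xi|\le\gamma n$ and $s=\sqrt\delta\in[\mu\tau,2\gamma n]$. Then*
$$\sum_{j\in\tau\mathbb Z,\ |j|\le J}\log\big(\delta+(\xi-j)^2\big)=\frac{2\pi s}{\tau}+E(\xi,\delta),$$
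*where $\partial_\xi^k\partial_\delta^lE=O(\gamma s^{1-k-2l})$ for $1\le k+l\le3$.*

*Proof.* Put $z=\xi+\mathrm is$, so that $\delta+(\xi-j)^2=|z-j|^2$. Euler's product for $\sin(\pi z/\tau)$ gives $E=2\operatorname{Re}f(z)+\text{constant}$, where
$$f(z)=\log\big(1-\mathrm e^{2\pi\mathrm iz/\tau}\big)-\sum_{j\in\tau\mathbb Z,\ j>J}\log\big(1-z^2/j^2\big).$$
On the disc of radius $s/2$ about $z$, we have $f'=O(\mathrm e^{-\pi\mu}+\gamma n/J)=O(\gamma)$. Cauchy's estimates give $f^{(k)}(z)=O(\gamma s^{1-k})$ for $k=1,2,3$. It remains to use $\partial_\delta=(2s)^{-1}\partial_s$. ∎

Define
$$\theta_*=\frac{8\pi^2}{\mu^2},\qquad \delta_*=\frac{(\beta\mu)^4}{2^{10}\pi^6},\qquad \rho=\log\frac{\delta}{\delta_*}\quad(\delta>0),\qquad \zeta=\frac\xi{\mu^3}.$$
Note that $\delta_*$ and $\rho$ depend on the step. Let $U\subset\Pi$ be the region
$$|\xi|\le\gamma n,\qquad \mathrm e^{-2}\delta_*\le\delta\le\gamma^2n^2,\qquad 0<v\le2Q\mu^6 .$$

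**Lemma 4.** *The following estimates hold in $U$.*

**a)** *We have $\theta=(1+o(1))\,\theta_*\mathrm e^{-\rho/4}$, $\ \xi^+-\xi=O(\delta^{1/4})$, and*
$$\delta^+/\delta=1+2\theta\big(1-\mathrm e^{-\rho/4}+o(1)\big).$$

**b)** *We have $p_v=O(1)$. If $v\le1$, then $p_v=1+o(1)$.*

**c)** *For $|\rho|\le1$, the iteration is $C_\mu$-Lipschitz in the coordinates $(\zeta,\rho,\log v)$. Up to errors of modulus at most $C_\mu v$,*
$$\rho^+=\rho+\theta_*G(\zeta,\rho,\beta),\qquad \zeta^+=\zeta+\theta_*H(\zeta,\rho,\beta),$$
*where $G$ and $H$ are within $o(1)$, in the $C^1$ norm, of*
$$G_0=2\big(\mathrm e^{-\rho/4}-\mathrm e^{-\rho/2}\big),\qquad H_0=\frac{\beta^2\mathrm e^{\rho/4}}{64\pi^4}.$$

*Proof.* Put $s=\sqrt\delta$ and $\hat s=\sqrt{\delta+\mu^8-v}$. Then $\max(s,\mu^4/2)\le\hat s\le2\gamma n$. As a function of $(\xi,\delta,v)$, the barrier is
$$\hat F=-2\pi s-2\pi\hat s/\mu^2-\log v-\mu\xi+\text{remainders}.$$
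Two remainders come from Lemma 3, applied at $s$ and at $\hat s$. The third is $\mu\xi-B\log(B+\mu\xi)$. For $k=1,2,3$, its $k$-th derivative is a negligible multiple of $s^{1-k}$.

By (3.1), the Hessian form of $F$ in a direction $N$ equals that of $\hat F$ in the direction $(N_\xi,N_\delta,N_v)$, minus $2\hat F_\delta N_\xi^2$. Set
$$N_\xi=sX,\quad N_\delta=s^2Y,\quad Z=\frac{s^2Y-vp_v}{\hat s^2},\quad \omega=\frac{s}{\mu^2\hat s},\quad q=\frac{\pi v}{\mu^2\hat s}.$$
Multiply the three Newton equations by $1$, $2s/\pi$ and $v$, respectively. They become a linear system in $(X,Y,p_v)$:

$$2\pi(1+\omega)X=\mu,\qquad Y+\omega Z=2(1+\omega),\qquad p_v-\tfrac q2Z=1-q, \tag{3.2}$$

up to negligible changes in the coefficients and right-hand sides. To bound these changes we used $s\le\hat s$ and $v/\hat s=O(\mu^2)$.

We have $\omega\le\mu^{-2}$, $v/\hat s^2=O(\mu^{-2})$ and $q=O(1)$. The matrix is therefore within $o(1)$ of a bounded triangular matrix with diagonal $(2\pi,1,1)$. Its inverse is bounded, so the omitted terms change the solution negligibly. This gives **b)**, together with
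$$X=(1+o(1))\frac{\mu}{2\pi},\qquad Y=2+o(1).$$
Up to a negligible multiple of $s$,

$$\lambda^2=-F'(w)N=s\big(\mu X+\pi(1+\omega)Y\big)+(1-q)p_v. \tag{3.3}$$

Thus $\lambda^2=(1+o(1))\mu^2s/(2\pi)$, and $\lambda^2/n$ is negligible. By (2.1),
$$\theta=(1+o(1))\frac{\beta\sqrt{2\pi}}{\mu\,\delta^{1/4}}=(1+o(1))\,\theta_*\mathrm e^{-\rho/4}.$$
Part **a)** now follows from

$$\delta^+/\delta=1+\theta Y-\theta^2X^2,\qquad \xi^+-\xi=\theta sX. \tag{3.4}$$

For **c)**, let $|\rho|\le1$. Then $s$ and $\hat s$ are of orders $\mu^2$ and $\mu^4$. The bounds on derivatives up to order three show that the omitted terms have negligible first derivatives in $(\zeta,\log\delta,v)$. The normalized system extends smoothly to $v=0$. This gives the Lipschitz bound, and shows that replacing $v$ by $0$ changes $\rho^+$ and $\zeta^+$ by at most $C_\mu v$.

Define $G$ and $H$ by the iteration at $v=0$. There (3.2) gives
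$$p_v=1,\qquad X=\frac{\mu}{2\pi(1+\omega)},\qquad Y=\frac{2(1+\omega)}{1+\omega s^2/\hat s^2}.$$
The functions $\omega$ and $\omega s^2/\hat s^2$ are $o(1)$, and so are their derivatives in $\log\delta$. Moreover, $\log\delta=\rho+4\log\beta+\text{constant}$. By (3.3) and (2.1), the three quantities $2\pi X/\mu$, $Y/2$ and $\theta\mathrm e^{\rho/4}/\theta_*$ are therefore $1+o(1)$ in the $C^1$ norm with respect to $(\zeta,\rho,\beta)$. Substitution in (3.4) proves **c)**. ∎

Lemma 4 does not apply close to the polygon, so we need estimates that remain valid there. Put
$$S=\sum_j\frac1{b_j},\qquad g=\frac1v-S.$$
We call $w\in\Pi$ *regular* if
$$|\xi|\le\gamma n,\qquad\delta\le25Q^2\mu^8,\qquad g\ge-\mu^{-13/2}.$$
At such a point $\delta>-\frac14$, since $a_j>0$ for the integer $j$ nearest to $\xi$.

**Lemma 5.** *At a regular point:*

**a)** *$v\le2Q\mu^6$ and $S=(\pi+o(1))\,\mu^{-2}(\delta+\mu^8)^{-1/2}$;*

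**b)** *$\theta\le\theta\lambda\le1$, $\ 1/\theta=O(\mu^3)$ and $\xi^+-\xi=O(\mu^2)$;*

**c)** *$-\mu^{-13/2}\le g^+\le(1-\theta)g+\theta^2p_v^2/v^+$.*

*Proof.* **a)** We have $b_j\le26Q^2\mu^8+(\xi-j)^2$. Lemma 3 gives $S\ge(\pi-o(1))/(\sqrt{26}\,Q\mu^6)$. Hence $1/v=S+g\ge1/(2Q\mu^6)$. A second application of Lemma 3, at the height $\delta+\mu^8-v$, gives the formula for $S$.

**b)** Put $\Lambda=5Q\mu^4$. For $|j-\xi|\le\Lambda$ we have $0<a_j\le2\Lambda^2$. Therefore
$$\sum_{|j-\xi|\le\Lambda}\big(N_\delta+2(\xi-j)N_\xi\big)^2\le4\Lambda^4\lambda^2 .$$
The left side is at least a constant times $\Lambda N_\delta^2+\Lambda^3N_\xi^2$. Together with $|N_v|\le v\lambda$, this yields

$$N_\xi=O(\mu^2\lambda),\qquad N_\delta=O(\mu^6\lambda),\qquad N_v=O(\mu^6\lambda). \tag{3.5}$$

We now estimate $\lambda^2=\sum_ip_i$ group by group.

- The $a_j$ with $|j-\xi|\le\Lambda$, together with $v$, contribute $O(\mu^2\lambda)$ by the Cauchy–Schwarz inequality.
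- For the other $a_j$, we have $\sum1/a_j=O(1/\Lambda)$ and $\sum2(\xi-j)/a_j=O(1)$. Indeed, $z\mapsto2z/(\delta+z^2)$ decreases for $z\ge\Lambda$. Comparison with its integral shows that the second sum is $\log\frac{\delta+(J+\xi)^2}{\delta+(J-\xi)^2}+O(1/\Lambda)$. This group contributes $O(\mu^2\lambda)$.
- For the $b_j$, we have $S=O(\mu^{-6})$, and $\sum2(\xi-j)/b_j=O(\gamma)$ by Lemma 3. They contribute $O(\lambda)$.
- The copies of $B+\mu\xi$ contribute $O(\mu|N_\xi|)=O(\mu^3\lambda)$.

Hence $\lambda=O(\mu^3)$. For large $n$, (2.1) gives $\eta\le\theta\lambda\le1$. The assertions follow from $\lambda\ge1$ and (3.5).

**c)** Let $h_j=b_j^+/b_j-1$. Since $b_j\ge\mu^8/2+(\xi-j)^2$, the estimates (3.5) give $h_j=O(\mu^{-2})$.

The vector $e_n-p$ is orthogonal to the element of $W$ associated with the direction $v$. This means that
$$\frac{\theta p_v}{v}-\sum_j\frac{h_j}{b_j}=\theta g .$$
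Using $\frac1{1+h}=1-h+\frac{h^2}{1+h}$, we obtain the identity
$$g^+=(1-\theta)g+\frac{\theta^2p_v^2}{v^+}-\sum_j\frac{h_j^2}{b_j^+}.$$
The last sum is nonnegative. It is also $O(\mu^{-4}S)=O(\mu^{-10})=O(\theta\mu^{-7})$, and so at most $\theta\mu^{-13/2}$. Both inequalities follow. ∎

By Lemma 5 a), every regular point with $\delta\ge\mathrm e^{-2}\delta_*$ belongs to $U$. We can now describe the motion on each side of the equilibrium.

**Lemma 6.** **a)** *At a regular point with $\delta\le\mathrm e^{-1/2}\delta_*$, we have $\delta^+\le\mathrm e^{-1/2}\delta_*$.*

**b)** *At a point of $U$ with $\rho\ge\frac12$, we have $1+\theta/5\le\delta^+/\delta\le1+3\theta$.*

*Proof.* Part **b)** follows from Lemma 4 a), because $2(1-\mathrm e^{-1/8})>\frac15$. The same lemma gives $\delta^+<\delta$ when $-2\le\rho\le-\frac12$.

It remains to treat $\delta<\mathrm e^{-2}\delta_*$. Let $j$ be the integer nearest to $\xi$. Since $\theta\lambda\le1$,
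$$\delta^+\le a_j^+\le2a_j\le2\delta+\tfrac12\le\mathrm e^{-1/2}\delta_* .\qquad∎$$

From now on, the starting point is $w^0=(0,\delta_0,v_0)$, where $\delta_0>0$ and
$$K_0=\lceil30\,\theta_*^{-1}\log n\rceil,\qquad v_0=2^{-K_0}n^{-12}.$$

**Lemma 7.** *Consider two runs from $w^0$, with steps satisfying $\alpha_1+n^{-2}\le\alpha_2$. There is a first index $k$ at which $\rho_k^{(1)}$ or $\rho_k^{(2)}$ lies outside $[-1,1]$. It satisfies $k\le K_0$ and $\rho^{(1)}_k>\rho^{(2)}_k$.*

*Proof.* Put $\Delta_k=\rho^{(1)}_k-\rho^{(2)}_k$. Initially,
$$\Delta_0=4\log(\beta_2/\beta_1)\ge\beta_2-\beta_1\ge n^{-2}.$$
Suppose that $k\le K_0$ and that both values of $\rho$ have stayed in $[-1,1]$ up to index $k$. By Lemma 4, both runs satisfy $v_k\le2^kv_0\le n^{-12}$ and $\xi_k=O(\mu k)$. Each is therefore still in its region $U$.

Assume inductively that $\Delta_k\ge\Delta_0$ and $|\zeta_k^{(1)}-\zeta_k^{(2)}|\le\Delta_k$. On $[-1,1]$ we have $G_0'>\frac15$, and the partial derivatives of $H_0$ have modulus less than $10^{-3}$. Lemma 4 c) and the mean value theorem give
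$$\Delta_{k+1}\ge\Delta_k+\theta_*\big(\tfrac15-o(1)\big)\Delta_k-C_\mu n^{-12}\ge\big(1+\tfrac{\theta_*}{10}\big)\Delta_k$$
and
$$|\zeta^{(1)}_{k+1}-\zeta^{(2)}_{k+1}|\le\big(1+\tfrac{\theta_*}{100}\big)\Delta_k+C_\mu n^{-12}\le\big(1+\tfrac{\theta_*}{10}\big)\Delta_k .$$
This completes the induction. Since $(1+\theta_*/10)^{K_0}n^{-2}>2$, an exit occurs by index $K_0$, and $\Delta_k>0$ at that exit. ∎

### 3.1. A problem that singles out a given step

**Theorem 8.** *Let $0<\eta\le\frac14$ and $Q\ge1$. There are positive constants $\kappa,C,n_0$, depending only on $\eta$ and $Q$, with the following property.*

*For every $n\ge n_0$ and every $\alpha\in[\eta,1-\eta]$, there are a problem $(PK)$ with $m=n-4$, whose entries are rational numbers of at most $C\log n$ bits, and a precision $\varepsilon\ge n^{-C}$, such that:*

**a)** *$k_\alpha(\varepsilon/Q)\le C\log n$;*

**b)** *$k_{\alpha'}(\varepsilon)\ge\kappa n$ for every $\alpha'\in[\alpha+n^{-2},\,1-\eta]$;*

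**c)** *$k_{\alpha'}(\varepsilon)\ge\kappa\sqrt n$ for every $\alpha'\in[\eta,\,\alpha-n^{-2}]$.*

*Proof.* Put
$$\varepsilon=v_0\mu^{-6},\qquad \kappa=\gamma\mu^{-3},\qquad K=\lceil4\,\theta_*^{-1}\log(\mu^8/v_0)\rceil .$$
Then $K_0\le K\le C_\mu\log n$ and $\varepsilon\ge n^{-C_\mu}$.

We have $g_0>0$. By Lemma 5 b) and c), a run therefore stays regular as long as $\delta_k\le25Q^2\mu^8$ and $k\le\kappa n$. We use this fact throughout.

*Choice of the problem.* For the step $\alpha$, the quantity $\max_{k\le K}\delta_k$ is continuous in $\delta_0$. At $\delta_0=\mathrm e^{-1/2}\delta_*$ it equals $\mathrm e^{-1/2}\delta_*$, by Lemma 6 a). At $\delta_0=\mathrm e\,\delta_*$ it is at least $\mathrm e\,\delta_*$. Choose an intermediate $\delta_0$ for which it equals $\mathrm e^{3/4}\delta_*$.

By Lemma 6 b), this maximum can be attained only at $k=K$. By Lemma 6 a), all earlier heights exceed $\mathrm e^{-1/2}\delta_*$. Thus $-\frac12<\rho_k\le\frac34$ for $k\le K$, and $\rho_K=\frac34$.

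By Lemma 4 c), a small error in $\delta_0$ is amplified during these $K$ iterations by at most a factor $n^{C_\mu}$. We can therefore round $\delta_0$ to $C_\mu\log n$ binary digits while keeping

$$|\rho_k|\le1\quad(0\le k\le K),\qquad \rho_K\ge\tfrac12. \tag{3.6}$$

Take the problem $(PK)$ associated with this $w^0$ in Section 2.2. Expressing the other $\ell_i$ in terms of $1,v,a_0,a_1$ gives a matrix $A$ with entries of the required size.

If $|\xi|\le\gamma n$ and $\delta\le\gamma^2n^2$, each $\ell_i$ other than $v$ is at most $n^2$. Its initial value is at least $1$. Under these conditions, (2.2) gives

$$\frac{v_k}{v_0}\le\frac1{c^tx^k}\le\frac{v_k}{v_0}+n^3. \tag{3.7}$$

In particular, $v_k\le\mu^6/3$ then implies $c^tx^k>\varepsilon$.

**a)** After index $K$, Lemma 6 b) applies, with $\theta=o(1)$ and $1/\theta=O(\mu^3)$ while the run is regular. Hence there is an index $k_1\le K+C_\mu$ at which
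$$16Q^2\mu^8\le\delta_{k_1}\le25Q^2\mu^8 .$$
Up to that index, all points are regular and belong to $U$. Thus $\theta=O(\mu^{-2})$, $p_v=O(1)$ and $1/v^+\le2/v=2(g+S)$. Lemma 5 c) gives
$$\max(g^+,0)\le(1-\theta/2)\max(g,0)+O(\theta\mu^{-8}).$$
During the first $K$ iterations we have $\theta\ge\theta_*/2$. Therefore
$$g_{k_1}\le\frac{\mathrm e^{-K\theta_*/4}}{v_0}+O(\mu^{-8})=O(\mu^{-8}).$$
By Lemma 5 a),
$$\frac1{v_{k_1}}=S_{k_1}+g_{k_1}\le\frac{\pi+o(1)}{4Q\mu^6}\le\frac1{Q\mu^6}.$$
Now (3.7) gives $c^tx^{k_1}\le\varepsilon/Q$.

**b)** Consider the run with a step $\alpha'\ge\alpha+n^{-2}$, with $\rho$ defined for that step. By Lemma 7 and (3.6), its first value of $\rho$ outside $[-1,1]$ occurs by index $K_0$ and is below $-1$.

Lemma 6 a) then shows that this run is regular, with $\delta_k=O(\mu^4)$, for all $k\le\kappa n$. For these indices,
$$1/v_k=S_k+g_k\ge(\pi-o(1))\mu^{-6}\ge3\mu^{-6}.$$
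Hence $c^tx^k>\varepsilon$.

**c)** Consider the run with a step $\alpha'\le\alpha-n^{-2}$. By Lemma 7 and (3.6), its first value of $\rho$ outside $[-1,1]$ occurs by index $K_0$ and is above $1$. Up to that index, $v\le n^{-12}$ and $1\le\delta=O(\mu^4)$.

Afterwards, as long as the run is in $U$ and $v\le1$, Lemmas 4 and 6 b) show that $\delta$ increases and that
$$\frac{v^+}{v}\le1+\frac{6\theta}5\le\Big(\frac{\delta^+}\delta\Big)^6,\qquad (\delta^+)^{1/4}-\delta^{1/4}\le\theta\delta^{1/4}\le1 .$$
Consequently,
$$v_k\le n^{-12}\delta_k^6,\qquad \delta_k^{1/4}=O(\mu+k),\qquad \xi_k=O\big(k(\mu+k)\big).$$
For $k\le\gamma\sqrt n$, these bounds give $\delta_k=O(\gamma^4n^2)$, $\xi_k=O(\gamma^2n)$ and $v_k\le1$. By induction, the run stays in $U$ with $v_k\le1$ throughout this range. Then (3.7) gives $c^tx^k>\varepsilon$.

Fixing a sufficiently large $\mu$ completes the proof. ∎

**Remark 9.** The separation does not depend on narrowly passing the stopping test. The three bounds hold simultaneously for every precision between $\varepsilon/Q$ and $\varepsilon$, and $Q$ can be any prescribed constant.

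## 4. COMPARISON OF THE TWO DISPLACEMENT STEPS

The steps $\alpha_S$ and $\alpha_B$ lie in $[\frac25,\frac12]$ and satisfy

$$\frac1{\alpha_S}-\frac1{\alpha_B}=\frac1{5n-4}. \tag{4.1}$$

Hence $\alpha_B-\alpha_S\ge n^{-2}$ for large $n$. Applying Theorem 8 to each of them gives the bounds in Table 1.

| Problem of Theorem 8 | $(m,n)$ | Iterations with $\alpha_S$ | Iterations with $\alpha_B$ |
|---|---|---|---|
| built for $\alpha_S$ | $(n-4,n)$ | at most $C\log n$ | at least $\kappa n$ |
| built for $\alpha_B$ | $(n-4,n)$ | at least $\kappa\sqrt n$ | at most $C\log n$ |

*Table 1. Proved iteration bounds for $n\ge n_0$.*

The next theorem shows that the first row is close to the most extreme possible behavior.

**Theorem 10.** *Consider any problem $(PK)$ with $n\ge3$. Let $x_S^k$ and $x_B^k$ be the iterates for $\alpha_S$ and $\alpha_B$.*

**a)** *For $0<\varepsilon<c^tx^0$, each of $k_{\alpha_S}(\varepsilon)$ and $k_{\alpha_B}(\varepsilon)$ is at most $4n$ times the other.*

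**b)** *For every $k$, we have $\big|\log(c^tx_S^k/c^tx_B^k)\big|\le4^k/n$.*

*Proof.* By duality, there is a vector $c^*\ge0$ such that $c^tx=(c^*)^tx$ on $\ker A$.

**a)** For $\alpha\le\frac12$ we have $x^{k+1}\ge\frac{1-\alpha}{1+\alpha}x^k\ge\frac13x^k$ componentwise. Put $L=\log(c^tx^0/\varepsilon)$. Both counts are then at least $\max(1,L/\log3)$. By Theorem 1, both are at most $1+nL/(1-\log2)$. The claim follows from $\log3/(1-\log2)<3.6$.

**b)** Let $\alpha$ vary between $\alpha_S$ and $\alpha_B$. A dot denotes differentiation in $\beta$, and $\circ$ denotes the componentwise product. Since $d_k$ is invariant under scaling of $x^k$, we may use the unnormalized iteration $x^{k+1}=x^k\circ(e_n-\beta d_k)$. Put $z_k=D_k^{-1}\dot x^k$.

Let $P$ be the orthogonal projector on $\ker AD_k$, and let $h=PD_kc$. We can write $h=D_k\tilde c$, where $\tilde c-c\in\operatorname{range}A^t$ and $AD_k^2\tilde c=0$. Differentiation shows that $\dot h-z_k\circ h$ is orthogonal to $\ker AD_k$, while $\dot h+z_k\circ h$ belongs to it. Hence
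$$\dot h=(2P-I)(z_k\circ h),\qquad\|\dot h\|=\|z_k\circ h\| .$$

Write $h=\bar h\,e_n+h^\perp$ with $e_n^th^\perp=0$. Then $\bar h>0$ and $d_k=h^\perp/\|h^\perp\|$. For an optimal solution $x^*$ we have $h^tD_k^{-1}x^*=0$, so some component of $h$ is nonpositive. Thus $\bar h\le\|h^\perp\|$, which gives
$$\|\dot d_k\|\le\|\dot h\|/\|h^\perp\|\le2\|z_k\| .$$
Since $\alpha\le\frac12$ and $\beta\le\frac34$,
$$\|z_{k+1}\|\le\|z_k\|+\frac{1+2\beta\|z_k\|}{1-\alpha}\le4\|z_k\|+2 .$$
As $z_0=0$, we obtain $\|z_k\|\le\frac23(4^k-1)$.

The normalized objective is $(c^*)^tx^k/e_n^tx^k$. Its logarithmic derivative is the difference of two weighted means of the components of $z_k$, so it has modulus at most $2\cdot4^k$. By (4.1), the interval of values of $\beta$ has length at most $1/(2n)$. Integration over this interval proves the claim. ∎

**Remark 11.** By part a), the ratio $\Omega(n/\log n)$ in the first row of Table 1 is optimal up to the logarithm. By part b), the two objective values cannot differ by a factor $Q>1$ before iteration $\log_4(n\log Q)$. So for $Q>1$, the order $\log n$ of the fast runs in Table 1 cannot be lowered.

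## 5. CONCLUSION

Neither $\alpha_S$ nor $\alpha_B$ dominates the other. Although their difference tends to zero, each is exponentially faster than the other on some problems. This is consistent with the upper bound in [5], but it shows that improving that bound need not improve the run on a given problem.

Our results concern exact arithmetic and a known optimal value. The constants in Theorem 8 are far from practical, and we make no claim about typical problems or about the Ye–Lustig variant used in the experiments of [5]. We leave open whether $\sqrt n$ can be replaced by $n$ for the shorter steps, and whether the logarithmic gap in the worst ratio can be closed.
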